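# HOW MANY SOFT WINDOWS? MARGINAL LIKELIHOOD AND THE RATE OF LEARNING A REGRESSION DISCONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian spline analysis of the regression discontinuity (RD) design, extra knots are placed in a soft window at the threshold, and the window is chosen by marginal likelihood. We ask how well the window so chosen estimates the jump. For the sharp design with Gaussian errors and a conjugate prior, we find the exact worst-case posterior contraction rate for every catalog of sufficiently graded dyadic knot sets that is closed under coarsening. The result covers Hölder smoothness $\delta\le2$ for natural cubic splines and $\delta\le3$ for unconstrained ones. With $L$ nested soft windows, the rate is
$$\Big(\frac{\log n}{2^{L}n}\Big)^{\delta/(2\delta+2)}+\Big(\frac{\log^2 n}{n}\Big)^{\delta/(2\delta+1)}.$$
Thus any fixed number of windows gives the same rate as none, and about $\log_2(n)/(2\delta+1)$ windows are necessary and sufficient for the minimax exponent. For $1/2<\delta\le3$, and under a floor on the knot spacing, we also prove the one-window lower bound for the procedure of Chib, Greenberg, and Simoni [*Econometric Theory*, 2023, 39, 481–533], with its student-$t$ errors, Ornstein–Uhlenbeck prior and quantile windows.

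## 1. INTRODUCTION

The RD effect is a difference of two regression functions at a single point (Hahn, Todd, and Van der Klaauw, 2001). It is usually estimated from the data within a bandwidth tuned for that point (Imbens and Kalyanaraman, 2012; Calonico, Cattaneo, and Titiunik, 2014), and some recent Bayesian methods also tune by a local criterion (Kondo and Sugasawa, 2026). Chib, Greenberg, and Simoni (2023), henceforth CGS, instead fit splines to all the data, with one knot spacing inside a *soft window* at the threshold and another outside. Since every window uses the same data, windows can be ranked by marginal likelihood. Their large-sample theory fixes the number of knots as a function of the smoothness, so it does not cover this ranking.

Does the marginal likelihood choose a window that suits the jump? There is reason to hope so. The criterion is global, but a window with its own spacing seems to separate the resolution at the threshold from the resolution elsewhere.

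We show that the separation can fail, because the marginal likelihood may spend the window on a feature that has no bearing on the jump. What matters is a combinatorial property of the catalog of knot sets being compared. Let $D(b)$ be the number of knots that may have to be added to a member of the catalog, without leaving the catalog, to reach spacing $b$ at the threshold. If each knot is charged a penalty $\lambda$, the worst-case contraction rate is exactly
$$\min_b\Big\{b^\delta+\sqrt{\lambda D(b)/(nb)}\Big\}.$$
This is the familiar bias–variance trade-off, with the variance multiplied by the price of a refinement. We prove it for Gaussian errors, a conjugate prior, and catalogs of graded dyadic knot sets closed under coarsening, with $\delta\le2$ for natural splines and $\delta\le3$ otherwise (Theorem 2.1).

For $L$ nested windows, $D(b)\asymp 2^{-L}/b+\log(1/b)$. Each further window therefore enters the rate as a doubling of the sample size, until the minimax exponent is reached (Theorem 3.1). The formula also shows that enlarging a catalog can slow the rate polynomially (Corollary 3.2). A separate argument gives the one-window lower bound in the model of CGS, for $1/2<\delta\le3$ and knots that are not too close together (Theorem 4.1).

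It is known that global tuning can harm local inference. Spline priors with random knots adapt in global losses (Belitser and Serra, 2014), but Arbel, Gayraud, and Rousseau (2013) show that sieve priors are suboptimal at a point. The closest work is Castillo and Ročková (2021), on wavelet trees under supremum loss. They show that flat trees are polynomially suboptimal and that Bayesian CART loses only a logarithmic factor. The two extremes of our rate, $L=0$ and $L=\infty$, are spline counterparts of those results. Hoffmann, Rousseau, and Schmidt-Hieber (2015) and Ročková and Rousseau (2024) obtain exact adaptation with spike-and-slab priors, and the latter also with piecewise constant ones. These papers study particular priors. To our knowledge, the matching bounds for a general catalog, the dependence on $L$, and the analysis of selected soft windows are new.

Section 2 gives the general result, Section 3 applies it to soft windows, and Section 4 treats the model of CGS. Section 5 concludes. Spline facts and proofs are in Appendixes A and B.

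## 2. SHARP RDD

Let $z\in[0,1]$ be the rescaled distance from the threshold. On each side $j=0,1$ we observe
$$y_{ji}=g_j(z_{ji})+\sigma_j\varepsilon_{ji},\qquad i\le n,$$
with $\sigma_j>0$ unknown. The target is $\mathrm{ATE}^*=g_1(0)-g_0(0)$.

**Assumption 1** (Design). The $z_{ji}$ are fixed. For some $c_0>0$, on each side, every interval $I\subset[0,1]$ of length $|I|\ge(\log n)^2/n$ contains between $c_0n|I|$ and $n|I|/c_0$ of them.

**Assumption 2** (Smoothness). Each $g_j$ lies in the Hölder ball $\mathcal H(\delta,R)$. That is, its derivatives of orders $0,\dots,d=\lceil\delta\rceil-1$ are bounded by $R$, and the last is $(\delta-d)$-Hölder with constant $R$.

**Assumption 3** (Errors). The $\varepsilon_{ji}$ are independent standard normal.

A random sample from a density bounded away from zero and infinity satisfies Assumption 1 with probability tending to one. Assumption 3 is replaced in Section 4.

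### 2.1. Nested Soft Windows

A *mesh* is a set of knots $\mathcal K=\{0=\kappa_0<\dots<\kappa_m=1\}$. Its *cells* $I_i=[\kappa_{i-1},\kappa_i)$, the last one closed, have lengths $h_i$. We write $|\mathcal K|=m$ and $h(\mathcal K)=h_1$. The space $\mathcal S(\mathcal K)$ consists either of the natural cubic splines on $\mathcal K$, in which case $\bar\delta=2$, or of all cubic splines on $\mathcal K$, in which case $\bar\delta=3$.

A *scale* is a number $2^{-\ell}$, $\ell=0,1,\dots$. A mesh is *dyadic* if its cells are dyadic intervals and $(\log n)^3/n\le h_1\le\dots\le h_m$. For a fixed power of two $q$, a dyadic mesh is *graded* if
$$h_i\le\max\{h_1,\kappa_{i-1}/q\}\quad\text{for all }i.$$
A dyadic mesh with $L+1$ distinct cell lengths has $L$ nested soft windows. Grading says that each window is at least $q$ times as wide as the spacing just outside it.

Two facts are used repeatedly. The union of two graded meshes is graded. Also, every scale $t\ge h(\mathcal K)$ is a knot of a dyadic mesh $\mathcal K$, so the cells in $[0,2t]$ have length at most $t$.

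A catalog should be able to discard knots that are too fine. For a scale $t>h(\mathcal K)$, let $w$ be the right end of the last cell shorter than $t$, and let $w'$ be the first knot at or beyond $\min\{1,4w/3\}$. The *$t$-coarsening* of $\mathcal K$ replaces the knots in $[0,w']$ by the multiples of $t$. It is again graded. A *catalog* $\mathcal M=\mathcal M_n$ is a nonempty set of graded meshes that contains all coarsenings of its members.

The *refinement cost* of $\mathcal M$ at scale $b$ is
$$D(b)=\max_{\mathcal K\in\mathcal M}\ \min\big\{|\mathcal K'|-|\mathcal K|:\ \mathcal K'\in\mathcal M,\ \mathcal K'\supseteq\mathcal K,\ h(\mathcal K')\le b\big\},\tag{2.1}$$
with $\min\emptyset=\infty$. Every catalog contains the mesh $\{0,1\}$, so
$$D(1)=0,\qquad D(b)\ge\log_2(1/b).\tag{2.2}$$

### 2.2. Prior Distribution and Marginal Likelihood

The two sides are fitted independently. Given a mesh with basis matrix $\boldsymbol B$, the coefficients have the unit information prior $\mathcal N(0,n\sigma^2(\boldsymbol B'\boldsymbol B)^{-1})$ (Kass and Wasserman, 1995), and $\sigma^2\sim\mathrm{IG}(a_0/2,b_0/2)$. Apart from a constant, minus twice the log marginal likelihood is
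$$(n+a_0)\log V(\mathcal K)+\lambda|\mathcal K|,\qquad V(\mathcal K)=b_0+\frac{\sum_iy_i^2+n\,\mathrm{RSS}(\mathcal K)}{n+1},\tag{2.3}$$
where $\lambda=\log(1+n)$ and RSS is the least squares residual sum of squares. We also allow other values of $\lambda$. These correspond to weighting the marginal likelihood by $\{(1+n)e^{-\lambda}\}^{|\mathcal K|/2}$.

On each side, $\hat{\mathcal K}$ minimizes (2.3) over $\mathcal M$. We write $\pi(\cdot\,|\,y)$ for the posterior given the selected meshes, and $P_*$ for expectation under the truth.

### 2.3. Large Sample Analysis

#### 2.3.1. *The Exact Rate.*

THEOREM 2.1. *There are constants $q_0$ and $\lambda_0$, depending only on $c_0$, with the following property. Let Assumptions 1–3 hold with $0<\delta\le\bar\delta$. Let $q\ge q_0$ and $\lambda_0\le\lambda=\lambda_n\le(\log n)^2$. For any sequence of catalogs, define*
$$r_n=\min_{b}\Big\{b^\delta+\sqrt{\frac{\lambda D(b)}{nb}}\Big\},\tag{2.4}$$
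*where $b$ ranges over scales.*

*(i) For every $M_n\to\infty$,*
$$\sup_{g_0,g_1\in\mathcal H(\delta,R)}P_*\pi\big(|\mathrm{ATE}-\mathrm{ATE}^*|\ge M_nr_n\,\big|\,y\big)\to0.$$

*(ii) There are $c>0$ and $g_{0,n},g_{1,n}\in\mathcal H(\delta,R)$ under which*
$$P_*\pi\big(\mathrm{ATE}\le\mathrm{ATE}^*-cr_n\,\big|\,y\big)\to1.$$

When (i) and (ii) hold we call $r_n$ the *exact rate*. The procedure uses neither $\delta$ nor $R$. The theorem shows that it is not enough for a catalog to contain a good mesh. A mesh that is fine at the threshold must be cheap to reach from *every* member.

#### 2.3.2. *Main Idea of the Proof.*

Suppose the selected mesh is coarser than $b$ at the threshold. Then a refinement costing at most $\lambda D(b)$ was declined, which bounds the misfit on $[0,b]$. A comparison with a coarsening shows that the selected mesh is not too fine. Both comparisons need a bound on the influence of distant misfit, and grading supplies it.

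For the lower bound, take the mesh that is most expensive to refine. We build a spline that needs every one of its knots, and add a bump at the threshold whose contribution to the likelihood is too small to pay for the refinement. The marginal likelihood keeps the knots and ignores the bump.

## 3. EXAMPLES

### 3.1. The Number of Windows

Let $\mathcal M_L$ be the set of all graded meshes with at most $L+1$ distinct cell lengths. Thus $\mathcal M_0$ has equally spaced knots and $\mathcal M_1$ has one soft window. The widths and spacings of all windows are selected by (2.3).

THEOREM 3.1. *The set $\mathcal M_L$ is a catalog. Uniformly in $L\ge0$ and in scales $(\log n)^3/n\le b\le1/2$,*
$$D(b)\asymp 2^{-L}/b+\log(1/b).$$
*Hence, under the conditions of Theorem 2.1 and for any sequence $L=L_n$, the exact rate is*
$$\Big(\frac{\lambda}{2^{L}n}\Big)^{\delta/(2\delta+2)}+\Big(\frac{\lambda\log n}{n}\Big)^{\delta/(2\delta+1)}.\tag{3.1}$$

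For fixed $L$ the exponent is $\delta/(2\delta+2)$, the minimax exponent for a *two*-dimensional regressor. At $\delta=2$ this is $1/3$ in place of $2/5$. If $L\sim a\log_2n$, the exponent is
$$\min\Big\{\frac{(1+a)\delta}{2\delta+2},\ \frac{\delta}{2\delta+1}\Big\},$$
which is minimax if and only if $a\ge1/(2\delta+1)$.

By (2.2), the second term of (3.1) is a lower bound for every catalog. The unweighted marginal likelihood therefore always pays $\log^2n$. With $L$ unrestricted and $\lambda$ a large constant, (3.1) becomes $(\log n/n)^{\delta/(2\delta+1)}$, the best rate possible when $\delta$ is unknown (Lepski, 1990; Brown and Low, 1996).

### 3.2. A Larger Catalog Can Be Worse

For scales $(\log n)^3/n\le h\le H$, define the *ladder* $\mathcal L_q(h,H)$ as follows. Its cells have length $h$ on $[0,2qh]$ and length $\min\{2^ih,H\}$ on $[2^iqh,2^{i+1}qh]$ for $i\ge1$, and it is truncated at 1. Ladders are graded.

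COROLLARY 3.2. *Let the conditions of Theorem 2.1 hold with $\lambda=\log(1+n)$. The ladders form a catalog with exact rate $(\log^2n/n)^{\delta/(2\delta+1)}$. If the meshes of $\mathcal M_1$ are added to it, the exact rate becomes $(\log n/n)^{\delta/(2\delta+2)}$.*

Scanning more specifications can only raise the maximized marginal likelihood, yet here it changes the exponent for the worse.

## 4. EXTENSION: STUDENT-$t$ ERRORS AND THE ORNSTEIN–UHLENBECK PRIOR

We now take the sharp model of CGS without covariates. The errors are independent student-$t$ with known degrees of freedom $\nu>2$, and the splines are natural.

A candidate mesh has any number of equal cells on $[0,w]$ and any number of equal cells on $[w,1]$, provided that all cells have length at least $n^{-\gamma}$. It need not be dyadic or graded. The width $w$ ranges over a set $W_n\subset(0,1)$ of at most $n$ points that meets each fixed open subinterval for large $n$. The sample quantiles are an example.

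The prior on the ordinates $\beta_i=s(\kappa_i)$, $0\le i\le m$, of the spline $s$ is that of CGS (Section 2.3). Given a precision $\rho$, the pair $(\beta_{m-1},\beta_m)$ is normal with a fixed mean and covariance $\boldsymbol\Sigma/\rho$. Here $\boldsymbol\Sigma^{-1}$ is the corresponding block of $\boldsymbol B'\boldsymbol B$ in the ordinate basis. Independently,
$$\beta_i-2\beta_{i+1}+\beta_{i+2}+h_{i+1}(\beta_{i+1}-\beta_{i+2})\sim\mathcal N(0,h_{i+1}/\rho),\qquad 0\le i\le m-2.$$
The priors on $\rho$ and $\sigma^2$ are gamma and inverse gamma, with fixed hyperparameters. On each side, the candidate with the largest marginal likelihood is selected.

THEOREM 4.1. *In this model, let Assumption 1 hold, let $1/2<\delta\le3$ and $R>0$, and let $1/(2\delta+2)\le\gamma<1/3$. There are $c>0$ and $g_{0,n},g_{1,n}\in\mathcal H(\delta,R)$ under which*
$$P_*\pi\Big(\mathrm{ATE}\le\mathrm{ATE}^*-c\Big(\frac{\log n}{n}\Big)^{\delta/(2\delta+2)}\,\Big|\,y\Big)\to1.$$

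For $\delta>1$ one can take $\gamma>1/(2\delta+1)$. Meshes with the minimax spacing $n^{-1/(2\delta+1)}$ are then among the candidates, so the loss is due to the selection. At $\delta=3$, the case in which CGS compare their rate with that of Calonico et al. (2014), the worst-case exponent after selection is at most $3/8$, against the minimax $3/7$.

## 5. CONCLUSIONS

A soft window gives the marginal likelihood one change of resolution, and nothing obliges it to use that change for the jump. In the Gaussian conjugate setting of Section 2, the refinement cost measures the resulting loss exactly. Removing the polynomial part of the loss takes a number of windows that grows like $\log n$.

The results have limits. The lower bounds are worst-case statements, and the least favorable functions change with $n$. The constants $q_0$ and $\lambda_0$ have not been optimized. For the student-$t$ model we prove only the lower bound, and we do not treat the fuzzy design.

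## A. APPENDIX: SPLINE FACTS

Fix one side and drop the index $j$. Put $\|u\|_I^2=\sum_{z_i\in I}u(z_i)^2$ and $\|u\|=\|u\|_{[0,1]}$. For a knot $x$, let $\|u\|_x$ be the norm over the cells to the left of $x$. Let $P_{\mathcal K}$ be the least squares projection on $\mathcal S(\mathcal K)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $c_0$, and $n$ is large.

**(S1) Cubics.** Let $p$ be a cubic and $|I|\ge(\log n)^3/n$. Markov's polynomial inequality gives $\sup_I|p'|\le18|I|^{-1}\sup_I|p|$. Hence $|p|\ge\frac12\sup_I|p|$ on a subinterval of length $|I|/36$, and so at $cn|I|$ or more design points. In particular,
$$\|p\|_I^2\asymp n|I|\sup_Ip^2\asymp n\int_Ip^2.$$

**(S2) A local basis.** The cubic B-splines $B_1,\dots,B_{m+3}$ take values in $[0,1]$. The support of $B_i$ is $J_i=I_{i-3}\cup\dots\cup I_i$, omitting cells that do not exist. For any mesh, the coefficients of a spline $s$ satisfy
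$$|c_i|^2\le C|J_i|^{-1}\int_{J_i}s^2$$
(DeVore and Lorentz, 1993, Chap. 5, Sec. 4). For unconstrained splines put $N_i=B_i$. For natural splines put
$$N_i=B_i-\frac{B_i''(0)}{B_1''(0)}B_1-\frac{B_i''(1)}{B_{m+3}''(1)}B_{m+3},\qquad2\le i\le m+2.$$
The two ratios are bounded by Markov's inequality, since $B_1''(0)=6/h_1^2$ and $B_{m+3}''(1)=6/h_m^2$. In both cases $(N_i)$ is a basis of $\mathcal S(\mathcal K)$ with $|N_i|\le C$, supports $J_i$, and the same bound on coefficients.

**(S3) Approximation.** Let $g\in\mathcal H(\delta,R)$ with $\delta\le\bar\delta$. Its Taylor polynomial $T$ at 0, of degree $\lceil\delta\rceil-1$, lies in every $\mathcal S(\mathcal K)$, and $|g-T|(z)\le Rz^\delta$. Let $\mathcal U_t$ be the uniform mesh with spacing $t$. There is $g_t\in\mathcal S(\mathcal U_t)$ with $\sup|g-g_t|\le CRt^\delta$.

For unconstrained splines this is the standard quasi-interpolation bound (de Boor, 2001, Chap. XII). If $\delta\le2$, that approximant is within $CRt^\delta$ of a linear function on each end cell. Its second derivatives at 0 and 1 are therefore $O(Rt^{\delta-2})$. Subtracting $O(Rt^\delta)$ multiples of $B_1$ and $B_{m+3}$ makes it natural.

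**(S4) Decay.** By (S1) and (S2), the empirical Gram matrix of the functions $N_i/\sqrt{n|J_i|}$ has seven diagonals and spectrum in $[c,C]$. The $(i,l)$ entry of the inverse of such a matrix is at most $C\theta^{|i-l|}$ in modulus, where $\theta<1$ depends only on the spectral bounds (Demko, Moss, and Smith, 1984). Consequently, for any $u$ and $l>k$,
$$\|P_{\mathcal K}(u1_{I_l})\|_{\kappa_k}\le C\theta^{l-k}\|u\|_{I_l}.$$
This route to local spline bounds is standard; see Zhou, Shen, and Wolfe (1998). We fix $q_0\ge64$ so that $\theta(1+1/q_0)^4<1$.

## B. PROOFS

### B.1. Notation and a Reduction

Write $\hat s=P_{\hat{\mathcal K}}y$ and $\hat h=h(\hat{\mathcal K})$. Stochastic orders refer to the joint law of the data and a posterior draw $s$, and are uniform over $g\in\mathcal H(\delta,R)$.

Applying $\log x\le x-1$ in (2.3) shows that, for every $\mathcal K\in\mathcal M$,
$$\mathrm{RSS}(\hat{\mathcal K})+\hat\lambda|\hat{\mathcal K}|\le\mathrm{RSS}(\mathcal K)+\hat\lambda|\mathcal K|,\qquad\hat\lambda=\frac{(n+1)V(\hat{\mathcal K})}{n(n+a_0)}\,\lambda.\tag{B.1}$$
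All the spline spaces lie in one fixed space of dimension $o(n)$. Hence $\min_{\mathcal K}\mathrm{RSS}(\mathcal K)$ is stochastically larger than $\sigma^2\chi^2_{n-o(n)}$. Also $V\le b_0+\|y\|^2$. We may therefore work on the event
$$\sigma^2\lambda/2\le\hat\lambda\le4(R^2+\sigma^2)\lambda,\tag{B.2}$$
whose probability tends to one. By conjugacy, and because (S1) gives $u(0)^2\le C\|u\|^2/(n\hat h)$ for $u\in\mathcal S(\hat{\mathcal K})$,
$$s(0)=\tfrac n{n+1}\hat s(0)+O_p\big((n\hat h)^{-1/2}\big).\tag{B.3}$$

Lemma B.1, in Section B.5, defines random variables $Z_t$ with mean at most 4. Apply it with $t=x=\hat h$, and apply (S1) to $\hat s-T$. This gives
$$|\hat s(0)-g(0)|^2\le C\Big\{R^2\hat h^{2\delta}+\frac{\sigma^2(1+Z_{\hat h})}{n\hat h}\Big\}.\tag{B.4}$$
Summing expectations over scales shows that, for deterministic $t$,
$$\max_{h\ge t}\,(1+Z_h)/h=O_p(1/t).\tag{B.5}$$

### B.2. Proofs for Section 2

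#### B.2.1. *Proof of Theorem 2.1(i).*

*Step 1: the selected mesh is not too fine.* Let $t$ be the largest scale with $R^2nt^{2\delta+1}\le\sigma^2$. We show that $t/\hat h=O_p(1)$.

Suppose $\hat h<t$. Let $\mathcal K'$ be the $t$-coarsening of $\hat{\mathcal K}$, with $w,w'$ as in Section 2.1. If $w<1$, grading gives $w\ge qt$ and $w'\le\frac43(1+1/q)w$. So $w'\le3w/2$ in all cases. Let $k\ge2w/t$ be the number of cells of $\hat{\mathcal K}$ in $[0,w]$. Then
$$|\hat{\mathcal K}|-|\mathcal K'|\ge k-w'/t\ge k/4.$$
Put $\mathcal K^+=\hat{\mathcal K}\cup\mathcal K'$ and $s^+=P_{\mathcal K^+}y$. By (B.1),
$$\hat\lambda k/4\le\mathrm{RSS}(\mathcal K')-\mathrm{RSS}(\mathcal K^+)=\min_{u\in\mathcal S(\mathcal K')}\|s^+-u\|^2.\tag{B.6}$$

Let $x=\min\{1,w+4t\}$. Since $q\ge64$, we have $\min\{1,5x/4\}\le w'$. Lemma B.1 thus applies to $\mathcal K^+$, which has at most $k+4$ cells to the left of $x$. With (S3) and the choice of $t$, it gives
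$$\|s^+-g_t\|_x^2\le C\sigma^2(k+Z_t).$$

If $x=1$, take $u=g_t$ in (B.6). Otherwise expand $s^+-g_t$ in the basis for $\mathcal K^+\cup\mathcal U_t$, and let $v$ be the sum of the terms whose supports meet $[0,w)$. These supports lie in $[0,w+3t]$, so $\|v\|\le C\|s^+-g_t\|_x$ by (S1) and (S2). The spline $u=s^+-v$ equals $g_t$ on $[0,w]$ and $s^+$ on $[x,1]$, and its knots in between are multiples of $t$. Hence $u\in\mathcal S(\mathcal K')$.

In either case (B.2) and (B.6) give $\lambda k/8\le C(k+Z_t)$, so $k\le Z_t$ if $\lambda_0\ge16C$. Since $\hat h,2\hat h,\dots,t$ are knots in $[0,w]$, we get $\log_2(t/\hat h)\le Z_t$, as claimed.

By (2.2), $(nt)^{-1/2}=O(r_n)$. In view of (B.3), it remains to show that $\hat s(0)-g(0)=O_p(r_n)$.

*Step 2: the error at the threshold.* Let $b$ attain the minimum in (2.4). On the event $\hat h\le b$, the bound follows from (B.4), (B.5) and Step 1.

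On the event $\hat h>b$, take $\mathcal K'\supseteq\hat{\mathcal K}$ in $\mathcal M$ with $h(\mathcal K')\le b$ and at most $D(b)$ new knots. Put $s'=P_{\mathcal K'}y$. By (B.1), $\|s'-\hat s\|^2\le\hat\lambda D(b)$. Every knot of $\mathcal K'$ in $(0,b]$ is new, so Lemma B.1 with $t=x=b$ gives
$$\|s'-g\|_b^2\le C\{R^2nb^{2\delta+1}+\sigma^2D(b)+\sigma^2Z_b\}.$$
On $[0,b]$ the function $\hat s-T$ is a single cubic. By (S1), and since $D(b)\ge1$,
$$|\hat s(0)-g(0)|^2\le C\Big\{R^2b^{2\delta}+\frac{(\hat\lambda+\sigma^2)D(b)+\sigma^2Z_b}{nb}\Big\}=O_p(r_n^2).$$
Adding the errors of the two sides proves (i). ∎

#### B.2.2. *Proof of Theorem 2.1(ii).*

*Step 1: the scale.* Let $b$ be the largest scale with
$$\mathcal E:=R^2nb^{2\delta+1}<\sigma^2\lambda D(b).$$
By (2.2) it exists and $b\le1/2$. The inequality fails at $2b$, so $r_n\le(1+R/\sigma)(2b)^\delta$. Moreover,
$$\mathcal E\ge c\,\sigma^2\lambda\log n.\tag{B.7}$$
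If $2b\le n^{-1/14}$, this follows from the failure at $2b$ and (2.2). Otherwise $\mathcal E\ge2^{-7}R^2\sqrt n$, and (B.7) follows from $\lambda\le(\log n)^2$.

Let $\mathcal K$ attain the maximum in (2.1). Since $D(b)>0$, all its cells are longer than $b$.

*Step 2: a spline that needs every knot.* There is $u\in\mathcal S(\mathcal K)$ with $|u|\le C$ such that $u'''$ jumps by at least $h_i^{-3}/2$ in modulus at each interior knot $\kappa_i$.

To see this, note that for $i<m$ the last polynomial piece of $B_i$ is
$$(\kappa_i-z)^3\Big/\prod_{l=1}^3(\kappa_i-\kappa_{(i-l)_+}).$$
So $N_i'''$ jumps by at least $h_i^{-3}$ at $\kappa_i$, while basis functions of smaller index vanish near $\kappa_i$. Choose the coefficients from $\{-1,0,1\}$ in decreasing order of index. The requirement at $\kappa_i$ excludes at most one value for the coefficient of $N_i$. For natural splines there is no $N_1$. But $h_2=h_1$, and $N_2$ is proportional to $(2h_1-z)_+^3-2(h_1-z)_+^3$, with a jump of at least $2h_1^{-3}$ at $\kappa_1$. One of its three values therefore serves both $\kappa_1$ and $\kappa_2$.

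For a small constant $\eta\in(0,1)$, put
$$s_0=c_1Rb^\delta u,\qquad\varphi(z)=c_1R(\eta b)^\delta\Big(1-\frac z{\eta b}\Big)_+^3,\qquad g=s_0+\varphi.\tag{B.8}$$
Markov's inequality gives $|u^{(l)}|\le Cb^{-l}$ for $l\le3$. Hence, for a small absolute constant $c_1$, both $s_0$ and $\varphi$ lie in $\mathcal H(\delta,R/2)$. Also $\|\varphi\|^2\le Cn\eta b\,\varphi(0)^2\le C\eta\mathcal E$.

Suppose a dyadic mesh $\mathcal K'$ lacks $r$ knots of $\mathcal K$ and has $a$ knots outside $\mathcal K$. If it lacks $\kappa_i$, then one of its cells contains $I_i\cup I_{i+1}$, because dyadic intervals are nested or disjoint. For any $v\in\mathcal S(\mathcal K')$, we then have $|(s_0-v)'''|\ge cRb^\delta h_i^{-3}$ on one of these two cells. Both have length at least $h_i>b$, so (S1) gives $\|s_0-v\|^2_{I_i\cup I_{i+1}}\ge c\mathcal E$. Summing over the missing knots,
$$\|s_0-P_{\mathcal K'}s_0\|^2\ge cr\mathcal E.\tag{B.9}$$

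*Step 3: the selected mesh.* Let $P_1=P_{\mathcal K\cup\mathcal K'}-P_{\mathcal K'}$ and $P_2=P_{\mathcal K\cup\mathcal K'}-P_{\mathcal K}$. These are projections of ranks $r$ and $a$, and
$$\mathrm{RSS}(\mathcal K')-\mathrm{RSS}(\mathcal K)=\|P_1y\|^2-\|P_2y\|^2.$$

Cell lengths are nondecreasing. So, for each $\ell$, the knots of a dyadic mesh that are odd multiples of $2^{-\ell}$ form an initial segment of those multiples. The mesh is determined by the sizes of these segments, for $1\le\ell\le\log_2n$, and $a+r$ is the $\ell^1$ distance between two such vectors. Therefore
$$\sum_{\mathcal K'}e^{-(a+r)}\le\Big(\sum_{i\in\mathbb Z}e^{-|i|}\Big)^{\log_2n}\le n^2.$$
Since $\mathbf Ee^{\chi_d^2/4}=2^{d/2}$, with probability at least $1-2/n$ both $\|P_1\varepsilon\|^2$ and $\|P_2\varepsilon\|^2$ are at most $8(a+r)+12\log n$ for all $\mathcal K'$.

Now use $P_2s_0=0$, (B.9), and $\|v_1+v_2\|^2\ge\frac12\|v_1\|^2-\|v_2\|^2$. The criterion in (B.1) at $\mathcal K'$ exceeds its value at $\mathcal K$ by at least
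$$cr\mathcal E-4\|\varphi\|^2-4\sigma^2\{8(a+r)+12\log n\}+\hat\lambda(a-r).$$
By (B.2) and (B.7), $\hat\lambda+32\sigma^2=o(\mathcal E)$. For $\lambda_0\ge128$ the last display is therefore at least
$$cr\mathcal E+a\sigma^2\lambda/4-C(\eta+1/\lambda_0)\mathcal E.$$
For small $\eta$ and large $\lambda_0$, this is positive whenever $r\ge1$ or $a\ge D(b)$. So, with probability tending to one, $\hat{\mathcal K}$ contains $\mathcal K$ and has fewer than $D(b)$ new knots. By the choice of $\mathcal K$, this forces $\hat h>b$.

*Step 4: the bump is missed.* On this event,
$$\hat s=s_0+P_{\hat{\mathcal K}}\varphi+\sigma P_{\hat{\mathcal K}}\varepsilon.$$
By (S1), $|(P_{\hat{\mathcal K}}\varphi)(0)|\le C\|\varphi\|/\sqrt{nb}\le C\sqrt\eta\,\varphi(0)$, which is at most $\varphi(0)/4$ for small $\eta$. By Lemma B.1 with $R=0$, (S1) and (B.5), the noise term at 0 is $O_p((nb)^{-1/2})$. This is $o_p(b^\delta)$ by (B.7).

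Thus (B.3) gives $s(0)\le g(0)-\varphi(0)/2$ with probability tending to one, and $\varphi(0)$ is at least a fixed multiple of $r_n$. Use this construction for $g_1$, and the same construction with the sign reversed for $g_0$. The two errors then add. ∎

### B.3. Proofs for Section 3

Constants in this subsection may depend on $q$.

#### B.3.1. *Proof of Theorem 3.1.*

A coarsening removes the length $h(\mathcal K)$ and introduces at most one new length. So $\mathcal M_L$ is a catalog.

For the upper bound on $D$, let $h(\mathcal K)>b$ and $H=\min\{1,2^Lb\}$. The graded mesh $\mathcal K\cup\mathcal L_q(b,H)$ has first cell of length $b$ and all cell lengths in $[b,H]$. It therefore belongs to $\mathcal M_L$. It has at most
$$|\mathcal L_q(b,H)|\le1/H+q\{1+\log_2(1/b)\}$$
new knots.

For the lower bound, put $q'=2^{-L-2}/b$. If $q'<q$, then (2.2) suffices. Otherwise $\mathcal K=\mathcal L_{q'}(2b,2^{L+1}b)$ belongs to $\mathcal M_L$ and uses each of the $L+1$ lengths $2b,\dots,2^{L+1}b$ at least $q'$ times. A refinement in $\mathcal M_L$ with a cell of length at most $b$ must give up one of these lengths. It must then split every cell of that length, so $D(b)\ge q'$.

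Substituting in (2.4) gives (3.1). ∎

#### B.3.2. *Proof of Corollary 3.2.*

The $t$-coarsening of $\mathcal L_q(h,H)$ is $\mathcal L_q(t,\max\{t,H\})$, so the ladders form a catalog. For $b<h$, the ladder $\mathcal L_q(b,H)$ refines $\mathcal L_q(h,H)$ with $O(\log(1/b))$ new knots. With (2.2), this gives $D(b)\asymp\log(1/b)$.

A union of catalogs is a catalog. After $\mathcal M_1$ is added, refinement to $\mathcal U_b$ shows that $D(b)\le1/b$. For $b\le1/(16q)$, consider the mesh with spacing $2b$ on $[0,1/2]$ and $4b$ on $[1/2,1]$. By the preceding proof, reaching spacing $b$ within $\mathcal M_1$ costs at least $1/(8b)$ knots. A ladder that contains this mesh must have $H\le2b$, so it also costs at least $1/(8b)$. Hence $D(b)\asymp1/b$. Both rates now follow from Theorem 2.1. ∎

### B.4. Proof of Theorem 4.1

Dividing the data by the true scale changes only $R$ and the hyperparameters, so we take that scale to be 1. Here and in Lemma B.2, constants may depend on $c_0,\nu,\gamma,R$ and the hyperparameters. They do not depend on the quantities $w_0$ and $\eta$ chosen below.

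There are at most $n^3$ candidate meshes, each with $2\le m\le n^\gamma$. Let $\Lambda(\beta,\sigma)$ be the likelihood divided by the true density of the data. Put $A(\beta,\sigma)=P_*\Lambda^{1/2}$ and $M(\mathcal K)=\int\Lambda\,d\pi_{\mathcal K}$, where $\pi_{\mathcal K}$ is the prior. The selected mesh maximizes $M$.

*Step 1: the prior density.* The slopes of a natural spline at its knots solve a diagonally dominant system (CGS, Appendix A), and are at most $6n^\gamma\max_i|\beta_i|$ in modulus. Together with (S1), this gives
$$\sup|s|\le Cn\max_i|\beta_i|,\qquad\|s\|^2\ge cn^{1-\gamma}\textstyle\sum_i\beta_i^2.\tag{B.10}$$
So the eigenvalues of $\boldsymbol\Sigma^{-1}$ lie in $[1,Cn^3]$. Given $\rho$, the density of $\beta$ is
$$(\rho/2\pi)^{(m+1)/2}(\det\boldsymbol\Sigma)^{-1/2}\prod_{i=1}^{m-1}h_i^{-1/2}\;e^{-\rho F(\beta)/2},$$
where $F\ge0$, and $F\le n^4$ when $\max_i|\beta_i|\le R+1$. Restricting $\rho$ to $[n^{-4},2n^{-4}]$ for the lower bound, and using $\mathbf E\rho^{(m+1)/2}\le(Cm)^{(m+1)/2}$ for the upper bound, we obtain
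$$\pi_{\mathcal K}(\beta)\ge n^{-Cm}\ \text{ if }\max_i|\beta_i|\le R+1,\qquad\pi_{\mathcal K}(\beta)\le n^3(Cn^\gamma)^{m+1}\ \text{ for all }\beta.\tag{B.11}$$

*Step 2: the truth.* Take $w_0\in W_n$ below $1/2$ and bounded away from zero, and a constant $\eta\in(0,1)$. Let $k$ be the smallest multiple of 4 such that, with $h=w_0/k$ and $m_0=k+1$,
$$nR^2(\eta h)^{2\delta+1}\le m_0\log n.\tag{B.12}$$
The ratio of the two sides tends to one, and $h$ is of exact order $(\log n/n)^{1/(2\delta+2)}$. The mesh $\mathcal K_0$ with $k$ cells on $[0,w_0]$ and one cell beyond is therefore a candidate.

Let $\psi$ be the cardinal cubic B-spline on $[0,4]$, and put
$$s_0(z)=c_1Rh^\delta\sum_{l=0}^{k/4-1}\psi(z/h-4l).$$
Let $\varphi$ be as in (B.8), with $h$ in place of $b$. For a small absolute constant $c_1$, the function $g=s_0+\varphi$ lies in $\mathcal H(\delta,R)$. Also $s_0\in\mathcal S(\mathcal K_0)$, $s_0(0)=0$, and $\|\varphi\|^2\le Cm_0\log n$.

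The log $t$ density has bounded first and second derivatives, and its score has mean zero. By a Taylor expansion and Chebyshev's inequality, $\Lambda\ge n^{-Cm_0}$ at $(s_0,1)$ with probability tending to one. On the box (B.15) around this point, $\Lambda$ changes by a bounded factor. By (B.11) the box has prior mass at least $n^{-Cm_0}$. Hence, with probability tending to one,
$$M(\mathcal K_0)\ge n^{-C_2m_0}.\tag{B.13}$$

*Step 3: large meshes lose.* We compare prior masses, as in Ghosal, Lember, and van der Vaart (2008). With $C_1$ from Lemma B.2, let $\Theta_{\mathcal K}=\{A\ge n^{-(C_1+1)m}\}$. Outside this set, $\Lambda\le n^{-m}$. On it, the same lemma gives
$$\sum_i\min\{1,(s-g)^2(z_i)\}\le Cm\log n.$$
For any two points of $\Theta_{\mathcal K}$, (S1) then gives
$$\sum_i\min\{1,(\beta_i-\beta_i')^2\}\le Cmn^{\gamma-1}\log n.$$
The right side tends to zero, so the minimum can be dropped. The ordinates thus lie in a ball of volume at most $(Cn^{\gamma-1}\log n)^{(m+1)/2}$. By (B.11), for $m\ge m_0$,
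$$\pi_{\mathcal K}(\Theta_{\mathcal K})\le n^3(Cn^{3\gamma-1}\log n)^{(m+1)/2}\le n^{-2c_3m},\qquad c_3=(1-3\gamma)/8.$$

Since $P_*\Lambda=1$, Markov's inequality and a union bound give $M(\mathcal K)\le2n^{-c_3m}$ for all such meshes, with probability tending to one. Comparing with (B.13),
$$|\hat{\mathcal K}|\le\Gamma m_0,\qquad\Gamma=(C_2+1)/c_3.$$
By Lemma B.2 and $M(\hat{\mathcal K})\ge n^{-C_2m_0}$, the set $\{A<n^{-(C_1\Gamma+C_2+1)m_0}\}$ has posterior mass at most $n^{-m_0}$. So, with probability tending to one, a posterior draw satisfies
$$\sum_i\min\{1,(s-s_0)^2(z_i)\}\le C_4m_0\log n.\tag{B.14}$$

*Step 4: the window is spent on $s_0$.* Now choose $w_0\in W_n$ between $1/(64\Gamma)$ and $1/(32\Gamma)$. Suppose the selected width is below $w_0/2$. The outer cells then have length at least $1/(2\Gamma m_0)$, so $[w_0/2,w_0]$ contains at most $1+m_0/32$ knots. This interval contains the supports of at least $k/8-1$ terms of $s_0$. On at least $m_0/16$ of these supports, $s$ is therefore a single cubic.

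The function $\psi$ is at a positive uniform distance from the cubics on $[0,4]$. By (S1) and (B.12), the left side of (B.14) is then at least
$$cm_0nR^2h^{2\delta+1}\ge cm_0^2\log n,$$
which contradicts (B.14).

Hence the selected width is at least $w_0/2$, and the first cell has length at least $w_0/(2\Gamma m_0)\ge h/(4\Gamma)$. On $[0,h/(4\Gamma)]$ the function $s-s_0$ is a single cubic. By (S1), (B.14) and (B.12),
$$s(0)^2\le\frac{C\,\Gamma C_4m_0\log n}{nh}\le C\,\Gamma C_4\,\eta\,\varphi(0)^2.$$
For small $\eta$ this gives $s(0)\le g(0)-\varphi(0)/2$, and $\varphi(0)$ is of exact order $(\log n/n)^{\delta/(2\delta+2)}$. Reversing the sign of the construction on the control side completes the proof. ∎

### B.5. Technical Lemmas

LEMMA B.1 (Local error). *Let Assumptions 1–3 hold with $\delta\le\bar\delta$, and let $q\ge q_0$. For each scale $t$ there is a function $Z_t\ge0$ of the errors, with $\Pr(Z_t>u)\le e^{-u/4}$, such that the following holds. Let $\mathcal K$ be any graded mesh, and let $x=\kappa_k$ be a positive multiple of $t$. Suppose all cells meeting $[0,x^+)$ have length at most $t$, where $x^+=\min\{1,5x/4\}$. Then*
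$$\|P_{\mathcal K}y-g\|_x^2\le C\{R^2nxt^{2\delta}+\sigma^2(k+Z_t)\}.$$

*Proof.* *Noise.* We use a weighted union bound, as in Birgé and Massart (2001). Consider the sequences $(I_1,\dots,I_l)$ that begin a dyadic mesh and have $t$ as an endpoint. Appending fewer than $l$ cells of length $h_l$ turns such a sequence into a dyadic partition of an interval $[0,2^{-a}]$, that is, into a binary tree with fewer than $2l$ leaves. The tree and the index of the endpoint $t$ determine the sequence. So there are at most $l16^l\le32^l$ sequences of length $l$.

Let $Q$ project on the piecewise cubics supported on a given sequence. Then $\mathbf Ee^{\|Q\varepsilon\|^2/4}\le4^l$. The sum $Y$ of $256^{-l}e^{\|Q\varepsilon\|^2/4}$ over all sequences therefore has mean at most one. Put $Z_t=4\max\{0,\log Y\}$. It has the stated tail, and $\|Q\varepsilon\|^2\le23l+Z_t$ for every sequence.

The vector $P_{\mathcal K}\varepsilon$ is unchanged if $\varepsilon$ is first projected on the cubics in each cell. By (S4),
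$$\|P_{\mathcal K}\varepsilon\|_x\le C\sum_{l\ge k}\theta^{l-k}\sqrt{23l+Z_t}\le C\sqrt{k+Z_t}.$$

*Bias.* If $x^+=1$, then $g_t\in\mathcal S(\mathcal K)$ and $x\ge4/5$, so (S3) suffices. Otherwise expand $g_t-T$ in the basis for $\mathcal U_t$, and let $\tilde g$ be $T$ plus the terms supported in $[0,x^+]$. All multiples of $t$ in $[0,x^+]$ are knots of $\mathcal K$, so $\tilde g\in\mathcal S(\mathcal K)$. Moreover $\tilde g=g_t$ on $[0,x^+-4t]$, and by (S2) and (S3),
$$|g-\tilde g|(z)\le CR(z+t)^\delta\quad\text{for all }z.$$

Consider a cell $I_l$, and put $d=(l-k)_+$. If $\kappa_l\le x^+-4t$, then $h_l\le t$ and $|g-\tilde g|\le CRt^\delta$ on $I_l$. If not, then
$$x/4-4t<\min\{\kappa_l,x^+\}-x\le dt,$$
so $x\le4(d+4)t$. Grading gives $h_i\le t+\kappa_{i-1}/q$, and hence
$$\kappa_l\le(x+dt)(1+1/q)^d\le Ct(d+1)(1+1/q)^d.$$
Combining the two cases, $|g-\tilde g|\le CRt^\delta$ on $[0,x]$, and for $l>k$,
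$$\|g-\tilde g\|_{I_l}\le CR\sqrt n\,t^{\delta+1/2}\{(d+1)(1+1/q)^d\}^4.$$
Finally, $P_{\mathcal K}g-g=P_{\mathcal K}(g-\tilde g)-(g-\tilde g)$. By (S4) and the choice of $q_0$,
$$\|P_{\mathcal K}g-g\|_x\le2\|g-\tilde g\|_x+C\sum_{l>k}\theta^{l-k}\|g-\tilde g\|_{I_l}\le CR\sqrt{nx}\,t^\delta.\qquad∎$$

LEMMA B.2 (Student-$t$ likelihood). *In the setting of Section B.4, let $\sup|g|\le R$ and $u_i=(s-g)(z_i)$. Then*
$$A(\beta,\sigma)\le\prod_i\{1+u_i^2+(\sigma-1/\sigma)^2\}^{-c}.$$
*There is $C_1$ such that, with probability tending to one, $\Lambda\le n^{C_1m}A$ for all candidate meshes and all $(\beta,\sigma)$.*

*Proof.* Let $\alpha(u,\sigma)$ be the Hellinger affinity between the laws $G_0$ of $\varepsilon$ and $G$ of $u+\sigma\varepsilon$. Then $A=\prod_i\alpha(u_i,\sigma)$. Near $(0,1)$, the nonsingular Fisher information gives $1-\alpha\ge c\{u^2+(\sigma-1)^2\}$. Elsewhere $\alpha$ is continuous and less than one. For the first claim it is thus enough to show that $\alpha\le CX^{-c}$ for large $X=\max\{|u|,\sigma,1/\sigma\}$. This follows from $\alpha\le G_0(E)^{1/2}+G(E^c)^{1/2}$, with

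- $E=\{|y-u|\le\sqrt\sigma\}$ if $\sigma\le X^{-1/2}$;
- $E=\{|y|>\sqrt\sigma\}$ if $\sigma\ge X^{1/2}$;
- $E=\{|y|>X/2\}$ otherwise, in which case $|u|=X$.

For the second claim, note that the log density of $u+\sigma\varepsilon$ has derivative at most $C/\sigma$ in $u$ and at most $C$ in $\log\sigma$, in modulus. By (B.10), $\Lambda$ changes by a bounded factor on the box
$$\max_i|\beta_i'-\beta_i|\le\sigma n^{-2},\qquad|\log(\sigma'/\sigma)|\le1/n,\tag{B.15}$$
whatever the data. The same is then true of $A$. Under $d\mu=\sigma^{-(m+1)}d\beta\,d\log\sigma$, each box has measure at least $n^{-2m-3}$. Therefore
$$P_*\sup(\Lambda/A)^{1/2}\le Cn^{2m+3}\,P_*\!\int(\Lambda/A)^{1/2}d\mu=Cn^{2m+3}\int A^{1/2}d\mu.$$

By (S1), each knot $\kappa_l$ has an adjacent cell with at least $cn^{1-\gamma}$ design points at which $|u_i|\ge|\beta_l|/2-R$. Each cell is adjacent to two knots. Use the first claim, the inequality $1+a+b\ge\{(1+a)(1+b)\}^{1/2}$, and $m\le n^\gamma$. For large $n$ these give
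$$A^{1/2}\le(\sigma^2+\sigma^{-2}-1)^{-(m+2)}\prod_{l=0}^m\{1+(|\beta_l|/2-R)_+^2\}^{-1}.$$
Since $\sigma^2+\sigma^{-2}-1\ge\frac34\max\{\sigma^2,\sigma^{-2}\}$, we get $\int A^{1/2}d\mu\le C^m$. Markov's inequality and a union bound over the candidates complete the proof. ∎

## REFERENCES

Arbel, J., G. Gayraud, & J. Rousseau (2013) Bayesian optimal adaptive estimation using a sieve prior. *Scandinavian Journal of Statistics* 40, 549–570.

Belitser, E. & P. Serra (2014) Adaptive priors based on splines with random knots. *Bayesian Analysis* 9, 859–882.

Birgé, L. & P. Massart (2001) Gaussian model selection. *Journal of the European Mathematical Society* 3, 203–268.

Brown, L.D. & M.G. Low (1996) A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics* 24, 2524–2535.

Calonico, S., M.D. Cattaneo, & R. Titiunik (2014) Robust nonparametric confidence intervals for regression-discontinuity designs. *Econometrica* 82, 2295–2326.

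Castillo, I. & V. Ročková (2021) Uncertainty quantification for Bayesian CART. *The Annals of Statistics* 49, 3482–3509.

Chib, S., E. Greenberg, & A. Simoni (2023) Nonparametric Bayes analysis of the sharp and fuzzy regression discontinuity designs. *Econometric Theory* 39, 481–533.

de Boor, C. (2001) *A Practical Guide to Splines*, revised edition. Springer.

Demko, S., W.F. Moss, & P.W. Smith (1984) Decay rates for inverses of band matrices. *Mathematics of Computation* 43, 491–499.

DeVore, R.A. & G.G. Lorentz (1993) *Constructive Approximation*. Springer.

Ghosal, S., J. Lember, & A. van der Vaart (2008) Nonparametric Bayesian model selection and averaging. *Electronic Journal of Statistics* 2, 63–89.

Hahn, J., P. Todd, & W. Van der Klaauw (2001) Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69, 201–209.

Hoffmann, M., J. Rousseau, & J. Schmidt-Hieber (2015) On adaptive posterior concentration rates. *The Annals of Statistics* 43, 2259–2295.

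Imbens, G. & K. Kalyanaraman (2012) Optimal bandwidth choice for the regression discontinuity estimator. *Review of Economic Studies* 79, 933–959.

Kass, R.E. & L. Wasserman (1995) A reference Bayesian test for nested hypotheses and its relationship to the Schwarz criterion. *Journal of the American Statistical Association* 90, 928–934.

Kondo, D. & S. Sugasawa (2026) Direct Bayesian additive regression trees for conditional average treatment effects in regression discontinuity designs. arXiv:2603.03819.

Lepski, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 454–466.

Ročková, V. & J. Rousseau (2024) Ideal Bayesian spatial adaptation. *Journal of the American Statistical Association* 119. arXiv:2105.12793.

Zhou, S., X. Shen, & D.A. Wolfe (1998) Local asymptotics for regression splines and confidence regions. *The Annals of Statistics* 26, 1760–1782.
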